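\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\step}{\par\noindent$\blacktriangleright$~}

\begin{document}
\title{Liveness under an Unknown Non-conflicting Supervisor of Given Size Takes Bounded or Exponential Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-conflicting supervisor always leaves the plant some way to fulfill its liveness condition, but does not say which. We ask how much memory the plant needs to find it. The plant sees the enabled events and knows only that the supervisor solves a given Streett/Rabin synthesis problem with a closed loop of at most $m$ states. For every fixed solvable problem, the answer is either bounded or exponential in $m$, and is governed by two spectral radii $\alpha\ge\beta\ge1$. If the liveness condition is a parity condition, a randomizing plant needs $\Theta(\beta^m)$ memory states to succeed almost surely, and a deterministic plant needs $\alpha^m$ up to a polynomial factor. For general Streett conditions, the same lower bounds hold and the upper bounds are squared, up to polynomial factors. For both kinds of plant, deciding whether the growth is exponential is NP-complete.
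\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Supervisory control theory} \cite{RW87} studies how to make a discrete-event plant meet a specification by disabling some of its events. In the theory for \emph{non-terminating processes} \cite{TW94,Th95}, the plant comes with an $\omega$-regular liveness condition, and the specification has to hold only on live runs. A supervisor must not exploit this by making liveness impossible. It is therefore required to be \emph{non-conflicting}: every finite run that it allows must have a live continuation that it allows. Majumdar and Schmuck \cite{MS} showed that the synthesis of such a supervisor is an \emph{obliging game} \cite{CHL10}.

Non-conflict says that a live continuation exists. It does not say that the plant can find one. In the example of \cite[Sec.~V-C]{MS}, the supervisor cooperates while the plant follows a particular strategy and turns obstructive when the plant deviates. That strategy is a by-product of the synthesis, and nothing communicates it to the plant. A plant is usually built before its supervisor, and it chooses among the enabled events by some fixed mechanism, which we call its \emph{scheduler}. If the scheduler misses the live continuations, the supervisor guarantees nothing.

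We therefore exchange the quantifiers. \emph{Is there one scheduler that keeps the plant live under every solution of the synthesis problem, and how much memory does it need?}

To see the difficulty, suppose that the scheduler keeps trying all enabled events. This can itself violate liveness, which may require that some states are eventually avoided. It can also lead the plant irreversibly into a region where the supervisor is hard to please. On the other hand, any event that the scheduler never tries may be the one behind which the supervisor has placed its cooperation.

Our main contribution is to show that the answer is read off the \emph{most conflicting} supervisors, those that allow no live run at all. Their livelocks define two computable numbers $\alpha\ge\beta\ge1$. Fix a solvable Streett/Rabin problem. Let $D(m)$ and $R(m)$ be the least numbers of memory states with which a deterministic, respectively randomized, scheduler is almost surely live under all solutions whose closed loop has at most $m$ states. If the plant has a parity condition, then
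\[
R(m)=\Theta(\beta^m),\qquad \Omega(\alpha^m)\le D(m)\le O(m^4\alpha^m).
\]
For the three-state running example of \cite{MS}, $\alpha$ is the golden ratio and $\beta=1$. For a general Streett condition, we locate the two bases in $[\beta,\beta^2]$ and $[\alpha,\alpha^2]$, and we show that they can exceed $\beta$ and $\alpha$. We do not determine them exactly in that case.

The qualitative question is settled for all Streett conditions. Some finite-memory scheduler works under all finite-state solutions iff $\beta=1$. Some scheduler works under all solutions, including infinite-state ones, iff $\alpha=1$, and it can then be taken deterministic and finite. Deciding $\alpha>1$ and deciding $\beta>1$ are both NP-complete.

The upper bounds separate two concerns. An \emph{adviser} searches for the supervisor's cooperation without regard to danger. A \emph{filter}, obtained from a game and independent of $m$, overrules the adviser when necessary.

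\smallskip
\textit{Other Related Work:}
The literature on obliging games and non-conflicting strategies \cite{CHL10,MPS19,HP24} bounds the memory of the controller. To our knowledge, it has not considered the memory that the other player needs to use the cooperation of an unknown controller. We borrow two devices from it: the game in which the controller proposes moves to its opponent \cite{CHL10}, and the certificate games of Hausmann and Piterman \cite{HP24}.

The closest problem is synthesis against environments of bounded size, due to Kupferman et al.\ \cite{KLVY11}. Raju, Ehlers and Topcu \cite{RET21} study games in which probing such an environment does no irreparable harm, and win them in polynomial space by enumerating transducers. These works address the complexity of decision problems for a given size bound. We restrict the opponent by a branching-time promise, allow probing to be costly, and determine for each instance how memory grows with the bound.

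Goldreich, Juba and Sudan \cite{GJS12} study Turing machines that achieve a goal with every \emph{helpful} server, and use passwords to show that enumeration is unavoidable. Exponential size thresholds are also known for automata in repeated matrix games \cite{BP93,NS10}. Our lower bounds use the password idea. Our randomized adviser guesses a periodic path and keeps it until it is refuted, like the co-B\"uchi convention of Avni et al.\ \cite{AHMST26}. Our deterministic adviser uses the counting argument behind universal traversal sequences \cite{AKLLR79}. What is new here is the identification of $\alpha$ and $\beta$, and the proof that hiding a password in a livelock is the only way in which supervisors can force unbounded memory.

\section{Preliminaries}\label{sec:prelim}

\noindent\textit{Graphs.}
Let $(X,E)$ be a finite directed graph, and let $E(x)$ be the set of successors of $x$. The length of a finite path is its number of edges. For an infinite path $\pi$, the set $\Inf(\pi)$ contains the vertices that occur infinitely often. A path of the form $w^\omega$ is \emph{periodic}. A \emph{bottom component} is a strongly connected component that no edge leaves. A set $Y\subseteq X$ is \emph{recurrent} if it induces a strongly connected subgraph with at least one edge.

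We write $\rho(Y)$ for the spectral radius of the adjacency matrix of the subgraph induced by $Y$, with $\rho(\emptyset)=0$. It is monotone in $Y$. Let $Y$ be recurrent. By the Perron--Frobenius theorem, there are $c_1,c_2>0$ such that, for all $y\in Y$ and $t\ge0$, the number $P_t(y,Y)$ of paths of length $t$ from $y$ inside $Y$ satisfies
\begin{equation}\label{eq:PF}
c_1\,\rho(Y)^t\le P_t(y,Y)\le c_2\,\rho(Y)^t .
\end{equation}
Moreover, $\rho(Y)\ge1$, with equality iff every vertex of $Y$ has exactly one successor in $Y$.

\smallskip
\noindent\textit{Synthesis Automata.}
By \cite[Sec.~III]{MS}, every regular supervisor synthesis problem can be given as a \emph{Streett/Rabin synthesis automaton} $(M,\Fc_P,\Fc_S)$, in which event sequences and state sequences determine each other. We thus treat $M$ as a graph $(X,E)$ with $n=|X|$ states and an initial state $x_0$. The successors of $x$ under uncontrollable events form the set $U(x)\subseteq E(x)$.

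Both $\Fc_P$ and $\Fc_S$ are sets of pairs $\langle G,G'\rangle$ of subsets of $X$. A set $Y$ \emph{triggers} such a pair if it meets $G$ and is disjoint from $G'$. It is \emph{live} if it triggers no pair of the Streett condition $\Fc_P$. It is \emph{good} if it is live and triggers some pair of the Rabin condition $\Fc_S$. An infinite path $\pi$ is live or good if $\Inf(\pi)$ is. The specification is \emph{trivial} if $\Fc_S=\{\langle X,\emptyset\rangle\}$.

We call $\Fc_P$ a \emph{parity} condition if the states can be given integer priorities such that a path is live iff its largest recurring priority is even. This covers B\"uchi and co-B\"uchi conditions, and every regular plant has a realization of this kind.

\smallskip
\noindent\textit{Supervisors.}
An \emph{offer} at $x$ is a nonempty set $O$ with $U(x)\subseteq O\subseteq E(x)$. It consists of the successors that a control pattern enables. A \emph{supervisor} assigns an offer at the last state to each finite path that is \emph{consistent} with it. Here a path is consistent if it starts in $x_0$ and always moves to an offered state. A supervisor is a \emph{solution} if
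\begin{compactenum}[(S1)]
\item every consistent live path is good, and
\item every consistent finite path extends to a consistent live path.
\end{compactenum}
This is \cite[Problem~2]{MS}. Empty offers need not be considered, because they violate (S2).

Let $W$ be the set of states from which a solution exists. The automaton is \emph{solvable} if $x_0\in W$. Membership in $W$ is in NP, and from each state of $W$ there is a finite-state solution \cite{Th95}, \cite[Sec.~V-D]{MS}. What remains of a solution after a consistent path is again a solution. Hence solutions never leave $W$, and deleting the other states does not change them. Except in Sec.~\ref{sec:algo}, we assume that the automaton is solvable and that this deletion has been made, so that $X=W$.

\smallskip
\noindent\textit{Closed Loops.}
We represent a finite-state supervisor by its \emph{closed loop}. This is a finite graph $H$ with a labeling $\lambda$ of its nodes by states. All nodes are reachable from an initial node labeled $x_0$, and $\lambda$ maps the successors of each node $v$ bijectively onto an offer at $\lambda(v)$. A path of $H$ is live or good if its label sequence is. The \emph{size} of $H$ is its number of nodes. A supervisor with $s$ memory states has a closed loop of size at most $ns$.

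\smallskip
\noindent\textit{Games.}
In a two-player game on a finite graph with an $\omega$-regular winning condition, one player has a finite-memory winning strategy \cite{BL69}. If player~0 wins for a Rabin condition, then she has a memoryless winning strategy, and deciding whether she wins is NP-complete \cite{EJ88,Kl94}.

\section{The Scheduler Synthesis Problem}\label{sec:problem}

\subsection{Problem Statement}

A \emph{scheduler} $g$ has a countable set $Q$ of memory states and an initial memory state. Given $q\in Q$, a state $x$ and an offer $O$ at $x$, it draws the next memory state and the next plant state from a distribution $g(q,x,O)$ on $Q\times O$. It is \emph{finite} if $Q$ is finite, and \emph{deterministic} if all these distributions are point masses. Every history-dependent rule is a scheduler, with the histories as memory states.

A scheduler and a supervisor together generate a random infinite path from $x_0$, the \emph{run}. The scheduler \emph{serves} the supervisor if the run is almost surely live. If the supervisor is a solution, the specification then holds almost surely by (S1).

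\begin{problem}[Scheduler Synthesis]\label{prob:main}
Given $(M,\Fc_P,\Fc_S)$, determine the least number $R(m)$ of memory states of a scheduler that serves every solution with a closed loop of size at most $m$. Determine the corresponding number $D(m)$ for deterministic schedulers. Decide whether one scheduler suffices when no bound $m$ is known.
\end{problem}

Clearly $R(m)\le D(m)$. In asymptotic statements the synthesis automaton is fixed, and all constants may depend on it.

\subsection{Spoilers and the Main Results}

\begin{definition}\label{def:spoiler}
A \emph{spoiler} is a closed loop that has no live path. Its \emph{livelocks} are the sets $\lambda(B)$, where $B$ ranges over its bottom components. For $Y\subseteq X$, let $\rho^+(Y)$ be the maximum of $\rho(Z)$ over the good recurrent sets $Z\subseteq Y$, or $0$ if there is none. We define
\begin{subequations}\label{eq:rates}
\begin{align}
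\alpha&:=\max\big\{1,\ \max_H\min_Y\ \rho(Y)\big\},\\
\beta&:=\max\big\{1,\ \max_H\min_Y\ \rho^+(Y)\big\},
\end{align}
\end{subequations}
where $H$ ranges over the spoilers and $Y$ over the livelocks of $H$. If there is no spoiler, then $\alpha=\beta=1$.
\end{definition}

The maxima are attained because there are finitely many sets $Y$, and $\beta\le\alpha$ because $\rho$ is monotone. Note that $\rho$ and $\rho^+$ count all edges of $M$ inside $Y$, including those that the spoiler disables. Note also that a spoiler stays inside $W$, so it can turn into a solution at any moment.

\begin{theorem}\label{thm:rates}
Let $(M,\Fc_P,\Fc_S)$ be a solvable Streett/Rabin synthesis automaton.
\begin{compactenum}[(i)]
\item If $\Fc_P$ is a parity condition, then
\[
R(m)=\Theta(\beta^m),\quad \Omega(\alpha^m)\le D(m)\le O(m^4\alpha^m).
\]
\item In general,
\begin{align*}
\Omega(\beta^m)&\le R(m)\le m^{O(1)}\beta^{2m},\\
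\Omega(\alpha^m)&\le D(m)\le m^{O(1)}\alpha^{2m}.
\end{align*}
\end{compactenum}
\end{theorem}

\begin{theorem}\label{thm:bounded}
Let $(M,\Fc_P,\Fc_S)$ be a solvable Streett/Rabin synthesis automaton.
\begin{compactenum}[(i)]
\item If $\beta=1$, one finite scheduler serves all finite-state solutions. If $\beta>1$, then for every finite scheduler there is a finite-state solution under which the run is live with probability $0$.
\item If $\alpha=1$, one finite deterministic scheduler serves all solutions, finite-state or not. If $\alpha>1$, then for every scheduler and every $\varepsilon>0$ there is a solution, possibly infinite-state, under which the run is live with probability at most $\varepsilon$.
\end{compactenum}
\end{theorem}

In particular, each of $R(m)$ and $D(m)$ is either bounded or $2^{\Theta(m)}$. This dichotomy is unchanged if supervisors are measured by their memory. The bases refer to the size of the closed loop over the given automaton. We prove the negative statements in Sec.~\ref{sec:lower} and the positive ones in Sec.~\ref{sec:upper}.

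\begin{remark}
With infinite memory, all finite-state solutions can always be served, by identification by enumeration \cite{Gold67,GJS12}. Keep the first finite-state solution that agrees with the offers seen so far, and follow one of its live continuations until this hypothesis is refuted. The hypothesis changes only finitely often, so the run is live.
\end{remark}

\subsection{Two Simple Examples}

\begin{example}
The automaton of \cite[Sec.~III-E]{MS} has the states $p_0$ (initial), $p_1$ and $p_2$. The edges $p_0\to p_0$ and $p_1\to p_0$ are uncontrollable. The edges $p_0\to p_1$, $p_1\to p_2$, $p_2\to p_1$ and $p_2\to p_2$ are controllable. Liveness asks for infinitely many visits to $p_2$, and the specification for infinitely many visits to $p_1$. Disabling $p_2\to p_2$ is a solution from every state.

No livelock contains $p_2$, so $\beta=1$. Disabling only $p_1\to p_2$ gives a spoiler with the single livelock $\{p_0,p_1\}$, whose adjacency matrix is $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. Hence $\alpha=(1+\sqrt5)/2$. Up to a polynomial factor, the memory of a deterministic implementation of this plant grows like the Fibonacci numbers.
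\end{example}

\begin{example}
Take the complete graph with self-loops on $a$ states, with all edges controllable. Let a path be live if it eventually stays in a fixed set of $b$ states, where $1\le b<a$. Enforcing a cycle through all states is a spoiler with livelock $X$. For the trivial specification we get $\alpha=a$ and $\beta=b$. Thus, for $a=3$ and $b=2$, no finite scheduler serves all finite-state solutions. If the specification instead requires the path to settle in one particular state among the $b$, then $\beta=1$. Knowing the specification can therefore reduce the memory of the plant from exponential to constant.
\end{example}

\section{From Spoilers to Lower Bounds}\label{sec:lower}

We turn a spoiler into a solution that cooperates only with a plant that produces a secret path.

\subsection{Locked Supervisors}

Let $H$ be a spoiler, $B$ a bottom component of $H$, and $Y_B:=\lambda(B)$. Some path visits exactly the nodes of $B$ infinitely often, so $Y_B$ is recurrent and not live. As no edge leaves $B$, we have $U(y)\subseteq Y_B$ for all $y\in Y_B$. Hence $E(y)\cap Y_B$ is an offer at $y$, which we call the \emph{full offer}.

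Fix a state $z_B\in Y_B$. A \emph{key} for $B$ is a path from $z_B$ inside $Y_B$ that is either finite, or periodic and good. Its \emph{size} is its length in the first case and its period in the second.

\begin{definition}\label{def:lock}
A \emph{locked supervisor} acts as $H$ until it enters a bottom component $B$. It then alternates between two phases, starting with the first.
\begin{compactitem}
\item \emph{Waiting.} It acts as $H$ inside $B$. As soon as all states of $Y_B$ have been seen in this phase and the current state is $z_B$, it selects a key for $B$ and starts a test.
\item \emph{Test.} It makes full offers while the plant follows the key. If the plant deviates to a state $y$, a new waiting phase starts in a fixed node of $B$ labeled $y$. If the plant completes a finite key, the supervisor switches permanently to a fixed finite-state solution from the current state.
\end{compactitem}
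A test is \emph{passed} if the plant follows the entire key, whether finite or infinite.
\end{definition}

\begin{lemma}\label{lem:lock}
Every locked supervisor is a solution, even if its keys depend on the history. Each of its consistent live paths passes a test. If each $B$ has one fixed key, of size $t_B$, then the supervisor has a closed loop of size at most $c_H+\sum_B t_B$, where $c_H$ does not depend on the keys.
\end{lemma}

\begin{proof}
Consider a consistent infinite path that passes no test. If it starts only finitely many tests, it has a tail that labels a path of $H$, so it is not live. Otherwise it completes infinitely many waiting phases in one component $B$ and never leaves $Y_B$. Its set of recurring states is then $Y_B$, so again it is not live.

A path that passes a test has a tail that is good or is consistent with a solution. This gives (S1). For (S2), the claim is clear once the supervisor has switched to a fixed solution. Before that, the plant can always reach a bottom component, finish the current waiting phase, and follow the rest of the current key.

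With fixed keys, the tests of $B$ need $t_B$ nodes. All other nodes are nodes of $H$, pairs of such a node and a subset of $X$, or nodes of the fixed solutions.
\end{proof}

\subsection{Choosing the Keys}

\begin{proposition}\label{prop:lower}
We have $D(m)=\Omega(\alpha^m)$ and $R(m)=\Omega(\beta^m)$. If $\beta>1$, then for every finite scheduler there is a finite-state solution under which the run is live with probability $0$.
\end{proposition}

\begin{proof}
Put $\theta=\alpha$ in the deterministic case and $\theta=\beta$ in the randomized case. We may assume $\theta>1$. Let $H$ be a spoiler that attains $\theta$ in \eqref{eq:rates}. For each bottom component $B$, choose a recurrent set $Z_B\subseteq Y_B$ with $\rho(Z_B)\ge\theta$. In the deterministic case take $Z_B=Y_B$, and in the randomized case take a good set. Choose $z_B\in Z_B$. By \eqref{eq:PF}, there is $c>0$ with $P_t(z_B,Z_B)\ge c\theta^t$ for all $B$ and $t$.

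Let $g$ be a scheduler of the respective kind with $|Q|<c\theta^t$. For a path $p$ of length $t$ from $z_B$ inside $Z_B$, let $\Pr_q[p]$ be the probability that $g$ generates $p$ under full offers, starting in $z_B$ with memory $q$. For each $q$, at most one $p$ has $\Pr_q[p]=1$. Hence there is a path $p_B$ with
\begin{equation}\label{eq:eta}
\eta_B:=\max_{q\in Q}\ \Pr\nolimits_q[p_B]<1 .
\end{equation}

\step We define a \emph{hard key} for $B$. If $g$ is deterministic, then $\eta_B=0$ and we take $p_B$ itself. In the randomized case, extend $p_B$ inside $Z_B$ by at most $n^2$ edges so that it visits all of $Z_B$ and returns to $z_B$, and repeat this closed path forever. The result is a good periodic path. By \eqref{eq:eta}, the scheduler follows $j$ periods of it with probability at most $\eta_B^j$. In both cases the hard key has size at most $t+n^2$, and each test with it is passed with probability $0$. Using hard keys in all components, Lem.~\ref{lem:lock} gives the last claim.

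\step For the size bounds we use at most one hard key. If the run of $g$ under $H$ enters some bottom component with positive probability, use the hard key in one such component. In all other components use the key of length $0$. The locked supervisor agrees with $H$ until a bottom component is entered. So, with positive probability, the run enters no bottom component or enters the one with the hard key. By Lem.~\ref{lem:lock}, $g$ fails to serve a solution of size at most $t+n^2+c_H$. Setting $t=m-n^2-c_H$ proves both bounds.
\end{proof}

\begin{proposition}\label{prop:infinite}
If $\alpha>1$, then for every scheduler $g$ and every $\varepsilon>0$ there is a solution under which the run is live with probability at most $\varepsilon$.
\end{proposition}

\begin{proof}
Take $H$, $z_B$ and $c$ as in the deterministic case above. We choose finite keys by induction on the length of the history. Suppose that the $j$th test starts after a history $\nu$, in the component $B$. If $\nu$ has probability $0$, take any key. Otherwise the keys chosen earlier determine the distribution of the memory of $g$ given $\nu$. Choose $t$ with $c\alpha^t\ge2^j/\varepsilon$. Under full offers, the conditional probabilities of the paths of length $t$ from $z_B$ inside $Y_B$ sum to $1$. One of these paths therefore has conditional probability at most $\varepsilon2^{-j}$, and we take it as the key. The probability that any test is passed is at most $\varepsilon$, and Lem.~\ref{lem:lock} applies.
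\end{proof}

\section{Scheduler Synthesis via Games}\label{sec:upper}

\subsection{Filters}

Let $\Kc\subseteq2^X$ be closed under supersets. A \emph{$\Kc$-spoiler} is a spoiler all of whose livelocks are in $\Kc$. In the language of \cite{CHL10,MS}, it is a finite-memory gracious strategy in a second obliging game. The strong condition of this game is that the play $\pi$ is \emph{not} live, and the weak condition is $\Inf(\pi)\in\Kc$. We now extract a tool for the plant from the absence of such a strategy.

A \emph{filter} is a deterministic finite-state machine that generates a run from $x_0$. In each step it reads the current state, an offer $O$ and a \emph{hint} $y\in O$, and it outputs the next state $x'\in O$. It \emph{accepts} the hint if $x'=y$ and \emph{rejects} it otherwise.

\begin{lemma}\label{lem:filter}
If there is no $\Kc$-spoiler, then there is a filter with the following property. For all sequences of offers and hints, if the run $\pi$ is not live, then only finitely many hints are rejected and $\Inf(\pi)\notin\Kc$.
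\end{lemma}

\begin{proof}
Consider the game from $x_0$ in which, in each round, player~0 chooses an offer and a hint and player~1 chooses the next state. Player~0 wins if the run $\pi$ is not live and at least one of the following holds: infinitely many hints are rejected, or $\Inf(\pi)\in\Kc$. This is an $\omega$-regular game on a finite graph. A finite-memory winning strategy of player~1 is the required filter.

Suppose instead that player~0 has a finite-memory winning strategy. The pairs of a state and a memory value that can occur at the start of a round form a closed loop. It has no live path, so it is a spoiler. Let $B$ be one of its bottom components. Player~1 can move into $B$ and accept all hints from then on. As player~0 wins this play, its run satisfies $\Inf(\pi)\in\Kc$. Since $\Inf(\pi)\subseteq\lambda(B)$, we get $\lambda(B)\in\Kc$. Hence there is a $\Kc$-spoiler, a contradiction.
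\end{proof}

Each of our schedulers is the product of a filter with an \emph{adviser}, a machine that supplies the hints. The simplest adviser already handles the case $\alpha=1$.

\begin{proposition}\label{prop:alphaone}
If $\alpha=1$, then some finite deterministic scheduler serves all solutions.
\end{proposition}

\begin{proof}
Let $\Kc=\{Y\mid\rho(Y)>1\}$. There is no $\Kc$-spoiler by \eqref{eq:rates}, so Lem.~\ref{lem:filter} provides a filter. The adviser keeps, for each state $x$, a queue of the elements of $E(x)$. At $x$ it hints the first offered element of the queue and moves that element to the back. A state that is offered infinitely often at $x$ is then hinted infinitely often.

Suppose that the run $\pi$ under some solution is not live, and put $Y=\Inf(\pi)$. Then almost all hints are accepted and $\rho(Y)=1$. So every state that is offered infinitely often at some $x\in Y$ lies in $Y$, and is therefore the unique successor of $x$ in $Y$. It follows that almost all offers along $\pi$ are singletons. Thus $\pi$ is the only consistent infinite extension of one of its prefixes. By (S2) it is live, a contradiction.
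\end{proof}

\subsection{Dictionaries of Live Paths}

The remaining advisers guess a live path of the closed loop rather than the closed loop itself. The next lemma bounds the number of guesses.

\begin{lemma}\label{lem:dict}
For every recurrent set $Y$ and every $m\ge1$, there is a suffix-closed set $\Lambda_m(Y)$ of live paths inside $Y$, each of the form $uw^\omega$ where $uw$ has at most $3nm$ letters, with the following properties.
\begin{compactenum}[(a)]
\item If a node of a closed loop of size at most $m$ starts a live path with all labels in $Y$, then it starts a path whose label sequence is in $\Lambda_m(Y)$.
\item $|\Lambda_m(Y)|\le m^{O(1)}\rho(Y)^{2m}$.
\item If $\Fc_P$ is a parity condition, then $\Lambda_m(Y)$ has $O(m\rho(Y)^m)$ members, of which $O(\rho(Y)^m)$ are periodic.
\item If $\rho(Y)=1$, then $\Lambda_m(Y)$ does not depend on $m$.
\end{compactenum}
\end{lemma}

\begin{proof}
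If $\rho(Y)=1$, there are only $|Y|$ infinite paths inside $Y$, all of period $|Y|$, and we take the live ones. So let $\rho:=\rho(Y)>1$. Consider a node $v$ and a live path as in (a). Let $S$ be the set of nodes that this path visits infinitely often. Then $S$ is strongly connected and $\lambda(S)$ is live.

\step \emph{Parity conditions.} Let $\Lambda_m(Y)$ consist of all live paths $uw^\omega$ inside $Y$ where $uw$ has at most $m$ letters. This set is suffix-closed. For (a), take a node of $S$ whose label has maximal priority in $\lambda(S)$, and a simple cycle through it inside $S$. Join $v$ to this cycle by a path that is shortest among those with labels in $Y$. The resulting lasso is live and repeats no node before it closes, so its label sequence is in $\Lambda_m(Y)$.

A member is determined by the path $uw$ and the position at which $w$ starts. By \eqref{eq:PF}, there are $\sum_{j\le m}O(j\rho^j)=O(m\rho^m)$ members. A periodic member has period at most $m$, so there are $\sum_{j\le m}O(\rho^j)=O(\rho^m)$ periodic ones.

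\step \emph{General conditions.} Join $v$ to $S$ by a path that is shortest among those with labels in $Y$. It has length at most $m-|S|$ and ends in a node $r\in S$. If $S=\{r\}$, continue with the self-loop at $r$. Otherwise choose nodes $s_1,\dots,s_j\in S$, with $j\le n$ and not all equal to $r$, that carry all labels of $\lambda(S)$. Fix a spanning tree of $S$ directed away from $r$ and one directed towards $r$. For $i=1,\dots,j$, walk from $r$ to $s_i$ in the first tree and back in the second. Repeat this forever. The label sequence has the required form, and it is live because its recurring states are exactly $\lambda(S)$. Let $\Lambda_m(Y)$ consist of all sequences obtained in this way from closed loops of size at most $m$, together with their suffixes. Then (a) holds.

The path from $r$ to $s_i$ consists of a possibly trivial prefix of an earlier such path, followed by edges of the first tree that none of the earlier such paths uses. The symmetric statement holds for the paths back to $r$. Hence the label sequence is determined by $O(n)$ integers bounded by $m+n$, together with at most $2n+1$ paths inside $Y$ of total length at most $(m-|S|)+2|S|\le2m$. By \eqref{eq:PF}, there are $m^{O(1)}\rho^{2m}$ such descriptions. Each sequence has at most $3nm$ distinct suffixes, which proves (b).
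\end{proof}

\subsection{Randomized and Deterministic Advisers}

\begin{proposition}\label{prop:rand}
We have $R(m)\le m^{O(1)}\beta^{2m}$, and $R(m)=O(\beta^m)$ if $\Fc_P$ is a parity condition. If $\beta=1$, then one finite scheduler serves all finite-state solutions.
\end{proposition}

\begin{proof}
Let $\Kc=\{Y\mid\rho^+(Y)>\beta\}$. There is no $\Kc$-spoiler by \eqref{eq:rates}, so Lem.~\ref{lem:filter} provides a filter. Let $\Pi$ be the set of periodic members of the sets $\Lambda_m(Z)$, where $Z$ is recurrent and $\rho(Z)\le\beta$. It is suffix-closed.

The adviser has the modes $\Pi\cup\{\ast\}$ and starts in mode $\ast$. A mode in $\Pi$ always begins with the current state.
\begin{compactitem}
\item If the mode is $y_0y_1y_2\ldots$ and $y_1$ is offered, the adviser hints $y_1$ and moves to the mode $y_1y_2\ldots$.
\item In all other cases it \emph{explores}. It hints a uniformly random offered state $y$, and draws its next mode uniformly among $\ast$ and the members of $\Pi$ that begin with $y$.
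\end{compactitem}
Whenever the filter rejects a hint, the mode is reset to $\ast$. The scheduler has $O(|\Pi|+1)$ memory states, which is within the claimed bounds by Lem.~\ref{lem:dict}. If $\beta=1$, it does not depend on $m$.

Let $H$ be a solution of size at most $m$. Its product with the scheduler is a finite Markov chain. Almost surely, the chain enters a bottom component $C$ and makes every possible random choice at every configuration of $C$ infinitely often. The recurring states of the run are then the set $Y$ of plant states that occur in $C$. Suppose that $Y$ is not live for some reachable $C$. Applying Lem.~\ref{lem:filter} to such a run shows that no rejection is possible in $C$ and that $\rho^+(Y)\le\beta$.

\step Some configuration of $C$ has mode $\ast$. Otherwise the adviser never explores in $C$, because exploring leads to $\ast$ with positive probability. The run would then follow a member of $\Pi$ forever, and $Y$ would be live.

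\step Let $v$ be the node of $H$ in such a configuration. No hint is rejected in $C$, so every finite path of $H$ from $v$ is followed in mode $\ast$ with positive probability. In particular, all nodes reachable from $v$ have labels in $Y$. By (S1) and (S2), a good path starts in $v$. Its recurring states form a good recurrent set $Z\subseteq Y$, so $\rho(Z)\le\beta$. Apply Lem.~\ref{lem:dict}(a) to a tail of this path with labels in $Z$, and pass to a periodic suffix. This gives a node $v'$, reachable from $v$ in at least one step, that starts a path labeled by some $\pi\in\Pi$.

\step With positive probability, the adviser leads the run from $v$ to $v'$ and draws the mode $\pi$ in the last step. The configuration reached lies in $C$. From there, each next state of $\pi$ is offered, hinted and accepted, so the mode is never $\ast$ again. This contradicts the strong connectivity of $C$.
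\end{proof}

\begin{proposition}\label{prop:det}
We have $D(m)\le m^{O(1)}\alpha^{2m}$, and $D(m)=O(m^4\alpha^m)$ if $\Fc_P$ is a parity condition.
\end{proposition}

\begin{proof}
Take the filter of Lem.~\ref{lem:filter} for $\Kc=\{Y\mid\rho(Y)>\alpha\}$. Call a recurrent set $Y$ \emph{small} if $\rho(Y)\le\alpha$. The set $\Tc$ of \emph{trials} contains all single states and, for each small $Y$,
\begin{compactitem}
\item the members of $\Lambda_m(Y)$, and
\item the paths $y_1\dots y_j$ with $j\le m$ and $y_1,\dots,y_{j-1}\in Y$.
\end{compactitem}
By Lem.~\ref{lem:dict} and \eqref{eq:PF}, we have $|\Tc|\le m^{O(1)}\alpha^{2m}$, and $|\Tc|=O(m\alpha^m)$ in the parity case.

To \emph{execute} a trial $y_1y_2\ldots$, the adviser hints its letters in successive steps. The trial ends after its last letter. It also ends after the first step in which the due letter is not offered, and in that step the adviser hints the least offered state in a fixed order. A trial \emph{succeeds for $Y$} at a node $v$ of a closed loop if, when executed from $v$ with all hints accepted, it never ends or it moves to a state outside $Y$.

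\step Let $H$ be a solution of size at most $m$, let $v$ be a node of $H$, and let $Y$ be small. We claim that some trial succeeds for $Y$ at $v$. If a node labeled outside $Y$ is reachable from $v$ in at least one step, take a shortest such path. Its length is at most $m$, and its label sequence without the first letter is a successful trial. Otherwise, by (S2), a successor of $v$ starts a live path with labels in $Y$. Then Lem.~\ref{lem:dict}(a) gives a trial that never ends.

\step Draw a list of $L$ trials independently and uniformly, and execute them in order from $v$ with all hints accepted. If none of the first $i$ trials succeeds for $Y$, they end at a node that they determine. The next trial succeeds there with probability at least $1/|\Tc|$. So the probability that no trial succeeds is at most $e^{-L/|\Tc|}$. A node of a closed loop is described by its label and at most $n$ successors. Hence there are at most $2^{O(m^2)}$ triples $(H,v,Y)$ up to isomorphism. By the union bound, some list of $L=O(m^2|\Tc|)$ trials has a success for every triple.

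\step The adviser executes this list cyclically, regardless of rejections. It stores the index of the current trial and a position in it, so the scheduler has $O(mL)=O(m^3|\Tc|)$ memory states. Suppose that its run $\pi$ under a solution of size at most $m$ is not live. By Lem.~\ref{lem:filter}, the set $Y=\Inf(\pi)$ is small, and from some time on all hints are accepted and $\pi$ stays in $Y$. Every trial ends, as otherwise $\pi$ would share a tail with a live path. So the adviser executes the whole list after that time. Some trial then succeeds for $Y$, and since it ends, it leaves $Y$. This is a contradiction.
\end{proof}

Thm.~\ref{thm:rates} now follows from Props.~\ref{prop:lower}, \ref{prop:rand} and \ref{prop:det}. Thm.~\ref{thm:bounded}(i) follows from Props.~\ref{prop:lower} and \ref{prop:rand}, and Thm.~\ref{thm:bounded}(ii) from Props.~\ref{prop:infinite} and \ref{prop:alphaone}.

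\subsection{Example}

The parity assumption in Thm.~\ref{thm:rates}(i) cannot be dropped. If liveness requires two different states to recur, a supervisor can hide information in the way the paths between them overlap.

\begin{proposition}\label{prop:ladder}
There is a solvable Streett/Rabin synthesis automaton with $\beta\le\alpha\le23$ and $D(m)\ge R(m)=\Omega(23.5^m)$.
\end{proposition}

\begin{proof}
Let $X$ be the disjoint union of $A$, $A'$ and $\{a,b,d\}$, where $|A|=|A'|=10$ and $x_0=d$. All edges, including self-loops, are present and controllable, and the specification is trivial. A path is live if $a$ and $b$ recur and $d$ does not, which takes three Streett pairs. Clearly $W=X$ and $\alpha\le\rho(X)=23$.

A \emph{ladder} is a labeled graph built from nodes $v_0,\dots,v_r$, $r\ge1$, by adding a path from $v_{i-1}$ to $v_i$ and a path back, for each $i$. The inner nodes of these paths, if any, are new and have labels in $A'$. We require $\lambda(v_0)=a$ and $\lambda(v_r)=b$. For $0<i<r$ we require that $\lambda(v_i)\in A$, that $\lambda(v_{i-1})\neq\lambda(v_{i+1})$, and that the two successors of $v_i$ have different labels.

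\step A ladder is determined by the label sequence of any path that leads from $v_0$ to $v_r$ and back to $v_0$. Indeed, the labels outside $A'$ mark the visits to the nodes $v_i$. From $v_0$ the path goes forward. From $v_i$ with $i>0$, it goes backward iff the next label outside $A'$ is $\lambda(v_{i-1})$. So the index can be tracked, and the path traverses every connecting path of the ladder.

\step Let $N_k$ be the number of ways to choose $r$ and the lengths of the connecting paths so that the ladder has $k+1$ nodes. A node $v_i$ with $i\ge1$ and the inner nodes of its two paths to and from $v_{i-1}$ contribute $j$ nodes in $j$ ways. Hence $N_0=1$ and $N_k=\sum_{j=1}^kjN_{k-j}$. The generating function is $1+z/(1-3z+z^2)$, so $N_k=\Theta(((3+\sqrt5)/2)^k)$. If we label the $k-1$ nodes other than $v_0$ and $v_r$ one by one, taking the $v_i$ in order, there are at least $9$ choices for each. So there are at least $9^{k-1}N_k=\Omega(23.5^k)$ ladders with $k+1$ nodes.

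\step We turn such a ladder into a closed loop of size at most $k+24$. Add a node $e_y$ labeled $y$ for each $y\in X$. Every ladder node offers all of $X$, and a move to $y$ that is not a ladder edge leads to $e_y$. For $y\ne d$, the only successor of $e_y$ is $e_d$. The only successor of $e_d$ is $v_0$. Keep the part reachable from $e_d$. This is a solution, because from every node the plant can reach $v_0$ and then shuttle between $v_0$ and $v_r$.

Suppose that a finite scheduler serves this solution. A reachable bottom component of the product Markov chain has a live set of states. It therefore contains no node $e_y$, and it contains $v_0$ with some memory state $q$. When started in $a$ with memory $q$ and always offered $X$, the scheduler thus almost surely generates the label sequence of a live path of the ladder from $v_0$. By the first step, one $q$ has this property for at most one ladder. Hence $R(k+24)\ge9^{k-1}N_k$.
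\end{proof}

\subsection{Algorithm}\label{sec:algo}

It remains to compute $\alpha$ and $\beta$. The input is now an arbitrary Streett/Rabin synthesis automaton. The two numbers refer to its restriction to $W$, and we put $\alpha=\beta=1$ if it is not solvable.

\begin{theorem}\label{thm:complexity}
The algebraic numbers $\alpha$ and $\beta$ are computable from a Streett/Rabin synthesis automaton. Deciding $\alpha>1$ and deciding $\beta>1$ are both NP-complete. Hardness holds for solvable automata with the trivial specification.
\end{theorem}

The proof needs small spoilers. We obtain them from a variant of the certificate games of \cite{HP24}.

\begin{lemma}\label{lem:small}
Let $\Kc$ be closed under supersets. If there is a $\Kc$-spoiler, then there is one of size at most $n^3$.
\end{lemma}

\begin{proof}
Let $H$ be a $\Kc$-spoiler. For each node $v$, fix a finite path from $v$ that visits all nodes of some bottom component. Its sequence $(y_0,O_0)\dots(y_r,O_r)$ of labels and offers is the \emph{script} of $v$. The \emph{footprint} of position $i$ is $\{y_0,\dots,y_i\}$. The last footprint of every script is in $\Kc$.

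Consider the following game from $x_0$. At a state $x$, player~0 picks the script of a node labeled $x$. Player~1 picks a position $i$ and a state of $O_i$, from which the game continues. Player~0 wins if the union of the footprints of the positions picked infinitely often is not live. This is a Rabin condition on a finite graph. Player~0 wins by always picking the script of the node that $H$ has actually reached. She therefore has a memoryless winning strategy, which uses one script for each state that it can reach.

Shorten these scripts as follows. If positions $i<i'$ have the same state and the same footprint, delete the positions $i,\dots,i'-1$. All remaining positions keep their offers and footprints. The footprints in a script form a chain, so in the end each script has at most $n^2$ positions.

Take the positions as the nodes of a closed loop, beginning with the script of $x_0$ and keeping the reachable part. A move to the next state of the current script leads to the next position. Any other offered move, and any move from a last position, leads to the start of the script of the state moved to. Every infinite path from the initial node corresponds to a play of the memoryless strategy, so it is not live. Every bottom component contains the start of a script, and hence a whole script. Its livelock is therefore in $\Kc$.
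\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:complexity}]
Apply Lem.~\ref{lem:small} to the families $\{Y\mid\rho(Y)\ge\theta\}$ and $\{Y\mid\rho^+(Y)\ge\theta\}$. It shows that the maxima over $H$ in \eqref{eq:rates} are attained by spoilers of size at most $n^3$. After computing $W$, these spoilers can be enumerated, which gives computability.

\step \emph{Membership.} Guess a closed loop of size at most $n^3$, together with certificates that all its labels are in $W$. Check that it has no live path. This is an emptiness test for a Streett automaton and takes polynomial time. For $\alpha>1$, check that each livelock $Y$ has a state with two successors in $Y$. For $\beta>1$, guess inside each livelock a good recurrent set with this property.

\step \emph{Hardness.} Take a Rabin game in which the players alternate and every vertex has a successor. Make the edges of player~0 controllable and those of player~1 uncontrollable. Add three states $s_1,s_2,s_3$ with all nine edges among them, all controllable. Add an uncontrollable edge from each vertex of player~1 to $s_1$. Give each edge its own event. Let $\Fc_P$ consist of the pairs of the game and $\langle\{s_3\},\emptyset\rangle$, and take the trivial specification. A path inside the game graph is then live iff player~1 wins it. Enabling everything is a solution from every state, because $s_1^\omega$ is live.

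If player~0 wins the game, combine her memoryless winning strategy with the cycle $(s_1s_2s_3)^\omega$. This is a spoiler whose only livelock is $\{s_1,s_2,s_3\}$. That livelock contains the good set $\{s_1,s_2\}$, so $\alpha\ge\beta\ge2$. If player~1 wins, his strategy yields a live path in every closed loop. Then there is no spoiler, and $\alpha=\beta=1$.
\end{proof}

Problem~\ref{prob:main} can thus be treated in the following steps.
\begin{compactenum}
\item Compute $W$, for instance by the reduction of \cite{MS}, and restrict the automaton to it.
\item Compute $\alpha$ and $\beta$ (Thm.~\ref{thm:complexity}).
\item If $\alpha=1$, the scheduler of Prop.~\ref{prop:alphaone} serves all solutions.
\item If $\alpha>\beta=1$, the scheduler of Prop.~\ref{prop:rand} serves all finite-state solutions, and no finite deterministic scheduler does.
\item If $\beta>1$, a finite scheduler requires a bound $m$, and Props.~\ref{prop:rand} and \ref{prop:det} then provide one.
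\end{compactenum}

\smallskip
Two gaps remain. For parity conditions, we do not know whether the polynomial factor in the upper bound on $D(m)$ can be removed. For other Streett conditions, Prop.~\ref{prop:ladder} shows that the bases can exceed $\alpha$ and $\beta$, and their exact values are open.

\end{document}
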